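# The Price of Computing Learning Rates from the First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam stores a second moment of gradients in order to set one learning rate per coordinate. Rapidly adapting moment estimation (RAME) and several later optimizers compute these rates from the first moment, saving a vector of the model size. We determine the worst-case cost of this saving in nonconvex optimization with unknown coordinate-wise Lipschitz constants, where second-moment methods have dimension-free guarantees. For every order-preserving nonlinearity of the first moment and every momentum and step schedule, the cost in high dimension $d$ is a factor of order $d$. A clipped heavy-ball method attains this bound. For momentum close to one, we also allow the learning rates to be arbitrary functions of several recent first moments and of $S$ further bits. About $\sqrt{d/S}$ iterations are then still necessary, whereas two bits per coordinate give a dimension-free rate. Up to logarithmic factors, coordinate-wise adaptivity therefore requires a second state of the model size.

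## I. Introduction

Most optimizers for deep neural networks (DNNs) summarize past gradients by moving averages. The heavy-ball (HB) method [2] keeps only the first moment $m_t$ and uses one learning rate for all coordinates. AdaGrad [3] and Adam [4] also accumulate squared gradients, from which they obtain individual learning rates.

Zhang, Niwa and Kleijn [1] asked whether this second accumulator is needed. Their hypothesis was that the first moment may already contain enough information to set the rates. Their method RAME has the form

$$m_t=\beta_t m_{t-1}+g_t,\qquad x_{t+1}=x_t-h_t(m_t), \tag{1}$$

with $h_t(m)=\eta_t m/(|m|^q+\xi)$. Signum [5], Lion [6] and PowerStep [7] also apply a nonlinearity to a linear average of gradients. Adafactor [8] and Adam-mini [9] save memory differently, by storing far fewer than $d$ second-moment statistics.

Existing theory gives partial answers. For smooth objectives, sign methods have coordinate-wise guarantees without a second moment [5]. Xie et al. [15] compare the smoothness assumptions behind the two families. AdaGrad has been separated from non-adaptive gradient methods in convex [13] and smooth nonconvex [12] optimization, and particular sign methods can fail to converge [14]. None of these results excludes a better choice of $h_t$. The memory–query trade-offs of [19] concern superlinear memory at high accuracy, so they do not distinguish one buffer from two.

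For objectives without a curvature bound, the standard model for ReLU networks, Cutkosky, Mehta and Orabona [10] obtained rates governed by the sum of the coordinate-wise Lipschitz constants. Ahn and Cutkosky [11] proved that a clipped Adam attains such a rate, for a closely related criterion, without knowing the individual constants. This is the adaptivity that a replacement for the second moment should supply.

In this work we show that the first moment cannot supply it. Write $T_*=\Delta G^2/(\delta\epsilon^3)$ for the dimension-free rate, in the notation of Section II. Under the conditions stated in Section V, the results are as follows.

| Source of the learning rates | Iterations |
|---|---|
| First moment and $2d$ bits | $O(T_*)$ |
| Best order-preserving function of the first moment | $\Theta(d\,T_*)$ |
| Order-preserving function of a mixture of $k$ first moments | $\Omega(dG^2/(k^{5/2}\epsilon^2))$ |
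| Any function of a fixed number of recent first moments and $S$ bits | $\tilde\Omega(\sqrt{d/(S+1)})$ |

To our knowledge, these are the first lower bounds in this setting that hold uniformly over the choice of nonlinearity. They use exact gradients.

Several ingredients come from earlier work. The upper bound uses the conversion of [10] and a running maximum as in AdaMax [4]. Building an objective around a prescribed trajectory is the resisting-oracle technique, used for nonsmooth nonconvex problems in [16]. Choosing a gradient orthogonal to both the current step and the accumulated gradient is the minimax strategy of Abernethy et al. [17]. We show that this strategy leaves enough slack for a few coordinates to cancel the progress of all the others. The counting of memory states resembles subset-avoidance arguments in streaming [18].

Section II defines the problem. Section III describes the classes of methods and the algorithm for the upper bound. Section IV reduces lower bounds to the design of gradient sequences. Section V states the complexity results, and Section VI concludes. The theorems are proved in the appendices.

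## II. Notations and Problem Definition

The symbol $\odot$ denotes element-wise multiplication, and $\operatorname{clip}(y,r)$ is the projection of $y$ onto $[-r,r]$. The restriction of a vector $u$ to a set $Y$ of coordinates is $u^Y$. The letters $c$ and $C$ denote positive absolute constants.

Let $\mathcal F$ be the class of continuously differentiable $f:\mathbb R^d\to\mathbb R$ with

$$\sum_{i=1}^d\sup_x|\partial_i f(x)|\le G,\qquad f(0)-\inf f\le\Delta .$$

A method may know $d$, $G$, $\Delta$ and the target accuracy. It does not know how $G$ is divided among the coordinates.

**Definition 1.** A point $x$ is *$(\delta,\epsilon)$-stationary* if some convex combination of gradients at points within $l_\infty$ distance $\delta$ of $x$ has $l_1$ norm at most $\epsilon$.

This is the coordinate-wise form of Goldstein stationarity [10], [20].

A method starts at $x_0=0$ and receives $g_0=\nabla f(0)$. At iteration $t\ge1$ it computes a step $v_t$ from $g_0,\dots,g_{t-1}$, sets $x_t=x_{t-1}+v_t$, and receives

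$$g_t=\nabla f(x_{t-1}+\rho_t v_t), \tag{2}$$

where the $\rho_t$ are independent and uniform on $[0,1]$. This rule, taken from [10], makes $\langle g_t,v_t\rangle$ an unbiased estimate of $f(x_t)-f(x_{t-1})$. Some randomization is needed for a meaningful comparison, since deterministic gradient-only methods have no finite guarantee for Lipschitz nonconvex objectives [16].

**Definition 2.** A method *fails for $T$ iterations* if there is an infinitely differentiable $f\in\mathcal F$ with the following property. With probability at least $0.99$, no point within $l_\infty$ distance $\delta$ of the polygonal path $x_0,\dots,x_T$ is $(\delta,\epsilon)$-stationary.

## III. First-Moment Methods

### A. Order-preserving nonlinearities

A method with *$k$ buffers* computes

$$m^{(j)}_t=\beta^{(j)}_t m^{(j)}_{t-1}+g_t,\qquad u_t=c^{(0)}_t g_t+\sum_{j=1}^k c^{(j)}_t m^{(j)}_t,\qquad v_{t+1}=-h_t(u_t), \tag{3}$$

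with $m^{(j)}_{-1}=0$. The schedules are arbitrary predetermined sequences with $\beta^{(j)}_t\in[0,1]$, $c^{(j)}_t\ge0$ and $\sum_{j=0}^k c^{(j)}_t=1$. Hence

$$u_t=\sum_{r=0}^t w_{t,r}\,g_r,\qquad 0\le w_{t,0}\le\dots\le w_{t,t}=1. \tag{4}$$

The method is *order-preserving* if every $h_t:\mathbb R^d\to\mathbb R^d$ satisfies

$$\operatorname{sign}h_t(u)_i=\operatorname{sign}u_i,\qquad |u_i|\ge|u_l|\ \Rightarrow\ |h_t(u)_i|\ge|h_t(u)_l|.$$

We assume no continuity, homogeneity or separability, and no bound on the steps.

With $k=1$, the class contains HB, Nesterov momentum in its buffer form, and normalized and clipped momentum. It also contains Signum, Lion, PowerStep, and RAME for all $0\le q<1$ and $\xi\ge0$, without weight decay. A factor $\alpha_t$ in front of $g_t$, as in [1], can be absorbed into $h_t$. This replaces $\beta_t$ by $\beta_t\alpha_{t-1}/\alpha_t$, and the results apply when that number is at most one.

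### B. Arbitrary learning rates with additional memory

A *$(k,S)$-method* keeps the first moment in (1) and takes the step

$$v_{t+1}=-\lambda_t(m_t,\dots,m_{t-k+1},\mu_t)\odot m_t. \tag{5}$$

Here $\lambda_t$ is any map with positive entries, $\mu_t\in\{0,1\}^S$ is any function of $g_0,\dots,g_t$, and $m_t=0$ for $t<0$.

No symmetry or monotonicity is assumed. With $k\ge2$, the rates may depend on the variation of the first moment and on the current gradient. Factored or block-wise second moments stored in finite precision are special cases of $\mu_t$.

### C. Algorithm design

The upper bound uses clipped HB and records the coordinates that have ever received a large gradient. An integer $B\in\{1,\dots,d\}$ controls the memory.

> **Algorithm 1:** Clipped HB with stored exponents
>
> **Input:** $B$, $\;A=200G/\epsilon$, $\;M=\lceil 6\cdot10^4\,dG^2/(B\epsilon^2)\rceil$
>
> **For** $t=0,1,\dots$ and each coordinate $i$:
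> 1. $m_{t,i}\leftarrow(1-1/M)\,m_{t-1,i}+g_{t,i}$
> 2. $j_{t,i}\leftarrow$ the least integer $j\ge j_{t-1,i}$ with $2^jG/B\ge|g_{t,i}|$, where $j_{-1,i}=0$
> 3. $\tau_{t,i}\leftarrow A\,2^{j_{t,i}}G/B$
> 4. $v_{t+1,i}\leftarrow-(\delta/M)\operatorname{clip}(m_{t,i}/\tau_{t,i},1)$

For $B=1$ all exponents remain zero, and the algorithm is order-preserving with one buffer.

## IV. A Different Perspective: Prescribing the Gradients

A *script* is a sequence of vectors $g_0,\dots,g_T$. Feeding it to a method determines the steps $v_t$ and iterates $x_t$. We now give conditions under which a single objective reproduces a script, despite the random queries (2). From here on,

$$n=\lfloor d/4\rfloor,\qquad \gamma=2\epsilon/n,\qquad \Gamma=G/16 .$$

**Proposition 1.** Let $Q_1,Q_2$ be disjoint blocks of $n$ coordinates, and let $z_j(x)$ be the mean of $x$ over $Q_j$. Let $a\in\mathbb R^d$ vanish on both blocks and satisfy $\|a\|_1\le1$. Put $\omega_t=\langle a,v_t\rangle$. Suppose that for some $\Lambda\in[1,\Gamma/(2\epsilon)]$:

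1. $\sum_i\max_t|g_{t,i}|\le\Gamma$.
2. For $1\le t\le T$, we have $\omega_t>0$, $\;|\langle g_t,v_t\rangle|\le\Gamma\omega_t$ and $|z_j(v_t)|\le\Lambda\omega_t$.
3. For $0\le t\le T$, we have $\sum_{r=1}^t\langle g_r,v_r\rangle\ge-\Delta+30\Lambda\epsilon\delta$.
4. On $Q_j$, the entries of $g_0$ are at least $\gamma$. For $t\ge1$, the entries of $g_t$ there equal $\sigma^j_t\gamma$, where $\sigma^j_t=\pm1$ and $\sigma^j_1=1$.
5. The sets $Z_j=\{\langle a,x_t\rangle:1\le t<T,\ \sigma^j_{t+1}\ne\sigma^j_t\}$, $j=1,2$, are at distance at least $20\delta$.

Then the method fails for $T$ iterations. Distances to an empty set are taken to be infinite.

*Proof.* The numbers $W_t=\langle a,x_t\rangle$ increase strictly, so $\langle a,x\rangle$ serves as a clock. Let $X(w)$ and $F(w)$ interpolate linearly the values $x_t$ and $\sum_{r=1}^t\langle g_r,v_r\rangle$ at $w=W_t$.

On $(W_{t-1},W_t]$, let $\sigma^j(w)=\sigma^j_t$, and let $\hat g(w)$ be $g_t$ with its entries on $Q_1\cup Q_2$ set to zero. Outside these intervals, extend $X,F,\sigma^j$ as constants and put $\hat g=0$. Define

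$$r_j(w)=\Lambda\min\{7\delta,\operatorname{dist}(w,Z_j)\}\quad(j=1,2),\qquad r_0(w)=\epsilon\min\{\delta,\min_t|w-W_t|\}.$$

With $w=\langle a,x\rangle$, set

$$f_0(x)=F(w)+2\epsilon\sum_{j=1}^2\sigma^j(w)\operatorname{clip}\big(z_j(x-X(w)),r_j(w)\big)+\operatorname{clip}\big(\langle\hat g(w),x-X(w)\rangle,r_0(w)\big).$$

Each clipping radius vanishes where the corresponding coefficient jumps. Thus $f_0$ is continuous and piecewise affine. It has three properties.

*(a) Bounds.* By condition 2, $|F'|\le\Gamma$, $|z_j(X')|\le\Lambda$ and $|\langle\hat g,X'\rangle|\le\Gamma+4\epsilon\Lambda\le3\Gamma$. Therefore $|\partial_if_0|\le\max_t|g_{t,i}|+6\Gamma|a_i|$, and these bounds sum to at most $7\Gamma$. Also $f_0(0)=0$ and $f_0\ge\min F-29\Lambda\epsilon\delta\ge-\Delta+\epsilon\delta$.

*(b) Gradients on the path.* Near an interior point of the $t$-th segment, no clipping is active. There

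$$f_0(x)=F(w)+\langle g_t,x-X(w)\rangle=F(W_{t-1})+\langle g_t,x-x_{t-1}\rangle,$$

so the gradient is $g_t$.

*(c) Gradients near the path.* Let $p$ lie on the path. By condition 5, $\operatorname{dist}(\langle a,p\rangle,Z_j)\ge10\delta$ for some $j$. On the ball $\|x-p\|_\infty\le3\delta$, the sign $\sigma^j(w)$ is constant, $r_j(w)=7\Lambda\delta$, and $|z_j(x-X(w))|\le6\Lambda\delta$. Hence $\partial_if_0=\sigma^j\gamma$ throughout this ball for all $i\in Q_j$.

Let $f_1$ be the convolution of $f_0$ with a smooth probability density supported in $[-\zeta,\zeta]^d$. For small $\zeta$, we have $\partial_if_1(0)=\gamma$ on both blocks. The vector $e=g_0-\nabla f_1(0)$ is therefore nonnegative on both blocks, and $\|e\|_1\le8\Gamma$.

Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$ and $|\chi'|\le2$. Put

$$f(x)=f_1(x)+\zeta\tanh(\langle e,x\rangle/\zeta)\,\chi(\epsilon\langle a,x\rangle/\zeta).$$

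Then $\nabla f(0)=g_0$, and the coordinate-wise bounds sum to at most $15\Gamma+2\epsilon\le G$. By (a), $f\in\mathcal F$ for small $\zeta$.

The added term has nonnegative partial derivatives on the blocks. For small $\zeta$, it is supported where both signs equal $1$. By (c), every convex combination of gradients within distance $2\delta$ of a given path point has $l_1$ norm at least $n\gamma=2\epsilon$.

Finally, by (b), the fraction of the $t$-th segment on which $\nabla f=g_t$ tends to one as $\zeta\to0$. For small $\zeta$, the queries (2) therefore return the entire script with probability at least $0.99$. ∎

It remains to find scripts in which the blocks have a persistent slope while the sum of the terms $\langle g_t,v_t\rangle$ hardly decreases.

## V. Complexity Analysis

### A. Upper bound

**Theorem 1.** Let $G\ge\epsilon$ and $\Delta\ge\epsilon\delta$. For every $f\in\mathcal F$, with probability at least $3/4$, Algorithm 1 reaches a $(\delta,\epsilon)$-stationary point within

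$$C\,\frac dB\cdot\frac{\Delta G^2}{\delta\epsilon^3}$$

iterations. Its exponents can be stored in $\min\{2d,\ (B-1)\lceil\log_2(d+1)\rceil\}$ bits.

*Proof.* See Appendix A. ∎

### B. Order-preserving nonlinearities

**Theorem 2.** Let $d\ge Ck$, $G\ge Ck\epsilon$ and $\Delta\ge C\epsilon\delta$. Put $N_k=c\,dG^2/(k^{5/2}\epsilon^2)$. Every order-preserving method with $k$ buffers fails for $T$ iterations whenever $T\le N_k$. If all its momentum parameters are at most $1-1/N_k$, it fails for every $T$.

*Proof.* See Appendix B. ∎

Thus, for fixed $k$, a finite guarantee requires a momentum time scale proportional to the number of parameters. For one buffer, we obtain the dependence on all the parameters.

**Theorem 3.** Let $d\ge C$, $G\ge C\epsilon$ and $\Delta\ge C\epsilon\delta$. Every order-preserving method with one buffer fails for $T$ iterations whenever

$$T\le c\,\frac{dG^2}{\epsilon^2}\min\Big\{\frac{\Delta}{\delta\epsilon},\ d\Big\}.$$

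*Proof.* See Appendix C. ∎

For $d\ge\Delta/(\delta\epsilon)$, this matches Theorem 1 with $B=1$. The optimal complexity of the class is then $\Theta(d\,\Delta G^2/(\delta\epsilon^3))$. No order-preserving nonlinearity or schedule improves on clipped HB by more than a constant factor.

**Remark 1.** Particular nonlinearities are strictly worse. For RAME with $\xi=0$ and sufficiently large $d$, the lower bound becomes

$$c_q\,d\,\frac{\Delta}{\delta\epsilon}\Big(\frac G\epsilon\Big)^{(2-q)/(1-q)},$$

where $c_q>0$ depends only on $q$. Signum and Lion fail for every $T$, whatever their schedules. Both claims are proved at the end of Appendix C.

### C. Arbitrary learning rates with additional memory

**Theorem 4.** Let $G\ge Ck^2\epsilon\ln^2d$ and $\Delta\ge G\delta$, and put $M_0=512k(k+1)\ln d$. Every $(k,S)$-method with $\beta_t\in[1-1/M_0,1]$ fails for $T\ge1$ iterations whenever

$$T\,(T+M_0)\,(S+2)\le d .$$

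If $\beta_t=\beta$ is constant, it also fails whenever $T(S+2)\le(1-\beta)d$.

*Proof.* See Appendix D. ∎

For example, fix $k$ and take $\epsilon=G/(Ck^2\ln^2d)$ and $\Delta=G\delta$. Algorithm 1 with $B=d$ belongs to the class in Theorem 4. It uses at most $2d$ bits and $O(\ln^6d)$ iterations. Conversely, every method in that class that succeeds in polylogarithmically many iterations needs $S\ge d/\operatorname{polylog}(d)$. Statistics occupying $\tilde O(\sqrt d)$ bits, such as a factored second moment of a square matrix, force $\tilde\Omega(d^{1/4})$ iterations.

## VI. Conclusions

In the Lipschitz nonconvex model, the question of [1] has a negative answer. The first moment does not reveal which coordinates can receive large gradients, and those coordinates can undo the progress of the others. For order-preserving methods, the resulting factor $d$ is exact up to constants. Two bits per coordinate remove it.

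These are worst-case results. The hard objectives have large curvature, which is consistent with the guarantees for sign methods on smooth objectives. The model excludes randomization beyond (2). Theorem 4 requires momentum close to one, and it leaves open the exact trade-off between $\sqrt{d/S}$ and $d/S$.

## Appendix A: Proof of Theorem 1

Let $G_i=\sup|\partial_if|$. If $j_{t,i}>0$, then $j_{t,i}\le2^{j_{t,i}-1}<BG_i/G$. Consequently

$$\sum_i j_{t,i}\le B-1,\qquad \sum_i\tau_{t,i}\le 3AdG/B .$$

The first inequality gives the memory bound: store the exponents in unary, or list the index $i$ exactly $j_{t,i}$ times.

Let $\Phi_\tau(m)=\max_{|y|\le1}(ym-\tau y^2/2)$. This function lies between $0$ and $|m|$, is nonincreasing in $\tau$, and has derivative $\operatorname{clip}(m/\tau,1)$.

Fix a coordinate $i$ and suppress its index. Put $y_t=\operatorname{clip}(m_{t-1}/\tau_{t-1},1)$ and $\nu_t=g_t-m_{t-1}/M$. Then

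$$\Phi_{\tau_t}(m_t)\le\Phi_{\tau_{t-1}}(m_{t-1})+y_t\nu_t+\min\Big\{\frac{\nu_t^2}{2\tau_{t-1}},\ 2|\nu_t|\Big\}.$$

We have $|\nu_t|\le2\min\{G_i,2^{j_t}G/B\}$. When the exponent does not change, the last term is at most $2G_i/A$. Over the iterations at which it increases, the last terms are bounded by a geometric series with sum at most $16G_i$.

Moreover, $y_tm_{t-1}\ge|m_{t-1}|-\tau_{t-1}$ and $\Phi_{\tau_0}(m_0)\le G_i$. Summing over iterations and coordinates gives

$$\frac1M\sum_{t=0}^{T-1}\|m_t\|_1\le-\frac M\delta\sum_{t=1}^T\langle g_t,v_t\rangle+T\Big(\frac{3AdG}{BM}+\frac{2G}A\Big)+17G .$$

By (2), the first term on the right has expectation at most $M\Delta/\delta$. Take $T=M\lceil100\Delta/(\delta\epsilon)\rceil$. The expectation of the right side is then at most $0.04\,\epsilon T$.

For $M\le t<T$, the average of $g_{t-M+1},\dots,g_t$ is

$$\bar g_t=\frac{m_t-m_{t-M}}M+\frac1{M^2}\sum_{r=t-M}^{t-1}m_r .$$

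Hence $\sum_t\|\bar g_t\|_1\le(3/M)\sum_{t<T}\|m_t\|_1$. There are at least $T/2$ such averages, so $\mathbb E\min_t\|\bar g_t\|_1\le0.24\,\epsilon$. The gradients in $\bar g_t$ are evaluated within distance $\delta$ of $x_t$. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 2

Set

$$P=\frac{G}{200(k+2)},\qquad N=\Big\lfloor\frac{nP^2}{48\sqrt{k+2}\,\epsilon^2}\Big\rfloor .$$

With suitable constants in the theorem, $P\ge16\epsilon$, $n\ge2(k+2)$ and $N\ge N_k$.

A *compensator* is a set $Y$ of $k+2$ coordinates on which the script has the form $g_t^Y=p_t+e_t$. Here $\|p_t\|_2=P$, and $p_t$ is orthogonal to the restrictions of $v_t,m^{(1)}_{t-1},\dots,m^{(k)}_{t-1}$. Such a vector always exists. We take $v_0=0$ and $e_0=0$.

Suppose that $\|u^Y_{t-1}\|_\infty\ge|u_{t-1,i}|$ for all $i$ in a set $I$ disjoint from $Y$. Order preservation gives $\|v_t^Y\|_2\ge|v_{t,i}|$ on $I$. We can therefore choose $e_t$ parallel to $v_t^Y$ so that

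$$\langle g_t^Y,v_t^Y\rangle=-\langle g_t^I,v_t^I\rangle,\qquad \|e_t\|_2\le\|g_t^I\|_1. \tag{6}$$

We then say that $Y$ *cancels* $I$. The next lemma shows that the orthogonal part $p_t$ keeps cancellation available.

**Lemma 1.** Fix $t$, and write $w_r=w_{t,r}$ and $w=(w_0,\dots,w_t)$. A compensator satisfies the following.

(a) $\|u_t^Y\|_2\ge P-\|e_t\|_2$ and $\|u^Y_t\|_2\ge P\|w\|_2-\sum_r w_r\|e_r\|_2$.

(b) Suppose that $\|e_r\|_2\le6\epsilon$ for all $r\le t$, and that $\sum_{r=t_0}^s w_r\le Nw_s$ for $t_0\le s\le t$. Then $\|u_t^Y\|_\infty\ge\gamma\sum_{r=t_0}^t w_r$.

*Proof.* Let $U_s=\sum_{r\le s}w_rg_r^Y$, so $U_t=u_t^Y$. For $s\le t$, (3) shows that $U_{s-1}$ is a linear combination of the restricted buffers at time $s-1$. It is therefore orthogonal to $p_s$, and

$$\|U_s\|_2\ge\sqrt{\|U_{s-1}\|_2^2+w_s^2P^2}-w_s\|e_s\|_2. \tag{7}$$

Taking $s=t$ gives the first claim of (a). The second follows by induction, because $y\mapsto\sqrt{y^2+w_s^2P^2}$ is nondecreasing and $1$-Lipschitz for $y\ge0$.

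For (b), put $E=6\epsilon$ and $R=P^2/(4E)\ge E$. For all $y\ge0$,

$$\sqrt{y^2+P^2}-E\ge\min\{y+E,\ R\}.$$

For $y\le R-E$, this follows from $(y+2E)^2\le y^2+P^2$. For larger $y$, it follows by monotonicity. Thus (7) gives

$$\|U_s\|_2\ge\min\{\|U_{s-1}\|_2+w_sE,\ w_sR\}.$$

Induction from $s=t_0$ yields $\|U_s\|_2\ge\min\{E,R/N\}\sum_{r=t_0}^sw_r$. Since $\min\{E,R/N\}\ge\sqrt{k+2}\,\gamma$, part (b) follows. ∎

We now construct the script. Choose disjoint blocks $Q_1,Q_2$, a clock coordinate $o$, and a compensator $Y$. All coordinates in $I=Q_1\cup Q_2\cup\{o\}$ receive the constant gradient $\gamma$. At each iteration, $Y$ cancels $I$. The remaining coordinates receive zero.

We check by induction that cancellation is possible. By (6), the earlier corrections have norm at most $(2n+1)\gamma\le6\epsilon$. The weight condition in Lemma 1(b) holds with $t_0=0$ for $t<N$, by (4). It holds for all $t$ if every momentum parameter is at most $1-1/N$, by summing a geometric series for each buffer. The lemma then gives $\|u_t^Y\|_\infty\ge\gamma\sum_rw_{t,r}$. This is the common value of $u_t$ on $I$, so $Y$ can cancel $I$ at iteration $t+1$.

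Apply Proposition 1 with $\langle a,x\rangle=-x_o$ and $\Lambda=1$. All coordinates in $I$ take the same negative step, no sign changes, and $\langle g_t,v_t\rangle=0$. Finally,

$$\sum_i\max_t|g_{t,i}|\le6\epsilon+(k+2)(P+6\epsilon)\le\Gamma .$$

All five conditions hold. ∎

## Appendix C: Proof of Theorem 3

Take $P$ and $N$ from Appendix B with $k=1$. Then $N\ge n$. It suffices to treat

$$T\le\min\Big\{\frac{N\Delta}{320\,\epsilon\delta},\ \Big(\frac{P}{14\gamma}\Big)^2\Big\}. \tag{8}$$

Use disjoint blocks $Q_1,Q_2$, a clock $o$, and two compensators $Y,Y'$. The clock receives gradient $\gamma$, and the remaining coordinates receive zero. Block $Q_j$ receives $\sigma_t^j\gamma$, with $\sigma_0^j=1$.

Let $\langle a,x\rangle=-x_o$. By (4), the entries of $u_t$ on the blocks are at most $u_{t,o}$ in absolute value. Hence $\omega_t>0$ and $|z_j(v_t)|\le\omega_t$. Block $j$ contributes $2\epsilon\sigma_t^jz_j(v_t)$ to $\langle g_t,v_t\rangle$. This is negative exactly when $\sigma_t^jz_j(u_{t-1})>0$.

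**Choice of signs.** Divide the iterations $1,2,\dots$ into *stages*. A stage ends as soon as its values of $\omega_t$ sum to at least $20\delta$. This is known before $g_t$ is chosen.

Reset the sign of block 1 at the start of stages $2,4,\dots$, and that of block 2 at the start of stages $3,5,\dots$. A reset at iteration $t$ chooses the sign so that

$$\sigma_t^j\,z_j(m_{t-1})\le0 .$$

Between resets the sign is constant. Conditions 4 and 5 of Proposition 1 follow.

A *run* of a block begins at time $0$ or at a reset and lasts until its next reset. It contains at most two stages. If the current run began at $t_1$, the block is *young* when $t-t_1\le N$ and *old* otherwise.

**Cancellation rule.** At each iteration, $Y$ cancels the young blocks whose contribution is negative. The compensator $Y'$ cancels the clock. At the last iteration of a stage, $Y'$ also cancels the old blocks. We verify by induction that both can do so.

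*The compensator $Y$.* Suppose block $j$ is young at iteration $t$. If $t>t_1$, the part of $u_{t-1}$ due to gradients before $t_1$ is a nonnegative multiple of $m_{t_1-1}$. If $t=t_1$, then $u_{t-1}$ is a convex combination of $m_{t_1-1}$ and $g_{t-1}$. In both cases, the reset rule gives

$$\sigma_t^jz_j(u_{t-1})\le\gamma\sum_{r=\max\{0,t-N\}}^{t-1}w_{t-1,r}. \tag{9}$$

The earlier corrections of $Y$ have norm at most $4\epsilon$. By (4) and Lemma 1(b), the right side of (9) is at most $\|u_{t-1}^Y\|_\infty$, as required.

*The compensator $Y'$.* Old iterations from different runs of one block are more than $N$ apart. Hence $Y'$ cancels each block at most twice in any $N$ consecutive iterations.

Write $w_r=w_{t-1,r}$. Split the times backwards from $t-1$ into windows of length $N$. Weights in the latest window are at most one. Weights in any other window are at most the average over the next later window. By (6),

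$$\sum_rw_r\|e_r\|_2\le\gamma\|w\|_1+8\epsilon\Big(1+\frac{\|w\|_1}N\Big)\le8\epsilon+5\gamma\|w\|_1 .$$

We have $P\ge16\epsilon$ and $\|w\|_2\ge\max\{1,\|w\|_1/\sqrt T\}$. Lemma 1(a) and (8) give

$$\|u_{t-1}^{Y'}\|_2\ge\Big(\frac P{2\sqrt T}-5\gamma\Big)\|w\|_1\ge2\gamma\|w\|_1 .$$

Since $Y'$ has three coordinates, $\|u^{Y'}_{t-1}\|_\infty\ge u_{t-1,o}$, as required.

**Total descent.** Only uncancelled blocks contribute to $\langle g_t,v_t\rangle$, so $|\langle g_t,v_t\rangle|\le4\epsilon\omega_t$. A negative contribution remains only for an old block at an iteration that does not end a stage.

Such contributions total at most $2\epsilon\cdot2\cdot20\delta=80\epsilon\delta$ in absolute value per run. Each block has at most $T/N$ runs in which it becomes old. Therefore

$$\sum_{r=1}^t\langle g_r,v_r\rangle\ge-160\,\epsilon\delta\,T/N\ge-\Delta/2 .$$

Finally, $\sum_i\max_t|g_{t,i}|\le9P\le\Gamma$. Proposition 1 applies with $\Lambda=1$ when $\Delta\ge60\epsilon\delta$. ∎

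*Proof of Remark 1.* For $h_t(u)=\eta_t\operatorname{sign}(u)\odot|u|^{1-q}$, repeat the construction with

$$N=\big\lfloor n\,(P/(8\epsilon))^{(2-q)/(1-q)}\big\rfloor .$$

Only the verification for $Y$ changes. If its previous correction has norm at most $P/2$, Lemma 1(a) gives $\|u_{t-1}^Y\|_\infty\ge P/4$. The right side of (9) is at most $\gamma N$. By homogeneity, the next correction needs norm at most $4\epsilon(4\gamma N/P)^{1-q}\le P/2$. The bound $9P$ still holds, and for large $d$ the first term in (8) is the smaller one.

For $h_t(u)=\eta_t\operatorname{sign}(u)$, use the script of Appendix B. Lemma 1(a) gives $u_t^Y\ne0$ at all times, which suffices for (6). ∎

## Appendix D: Proof of Theorem 4

Put $L=32k\ln d$ and $\ell=S+2$, so that $M_0=16(k+1)L$. Define

$$b_0=M_0\gamma,\qquad b_t=\beta_tb_{t-1}+\gamma,\qquad \pi_t=\gamma/b_t,\qquad M_1=\max_{t\le T}b_t/\gamma .$$

By induction, $b_t\ge M_0\gamma$. Also $M_1\le M_0+T$, and $M_1\le1/(1-\beta)$ for constant $\beta<1$. Under either hypothesis of the theorem,

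$$TM_1\ell\le d. \tag{10}$$

**The script.** Draw independent labels $U_i^{(j)}$, uniform on $[0,1]$, for $1\le i\le d$ and $0\le j\le k$. For $t\ge1$, let

$$R_t=\{i:\ U_i^{(t\bmod(k+1))}\le L\pi_t\}.$$

Let $H_t$ consist of the $\ell$ coordinates with the largest $|v_{t,i}|$, with ties broken by index. Put $D_t=R_t\cup H_t$ and $D_0=\emptyset$. Choose $g_t=m_t-\beta_tm_{t-1}$ so that

$$m_{t,i}=0\quad(i\in D_t),\qquad m_{t,i}=b_t\quad(i\notin D_t).$$

By (5), coordinates in $D_{t-1}$ do not move at iteration $t$. Every other coordinate has $v_{t,i}<0$ and $g_{t,i}=\gamma-b_t\mathbf 1\{i\in D_t\}$. Thus

$$\langle g_t,v_t\rangle=b_t\big(\|v_t^{D_t}\|_1-\pi_t\|v_t\|_1\big). \tag{11}$$

We show that each of the following three events has probability at least $3/4$.

*(i) The quantity (11) is nonnegative for all $t\le T$.* Fix $t$ and condition on all labels except those that define $R_t$. This fixes $R_{t-1},\dots,R_{t-k}$. The step $v_t$ is determined by these sets, by $H_{t-1},\dots,H_{t-k}$, and by $\mu_{t-1}$. It therefore belongs to a list of at most $2^Sd^{k\ell}$ vectors that is independent of $R_t$.

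Take a nonzero vector $v$ in the list, scaled so that $\|v\|_1=1$. Let $H$ be its $\ell$ largest coordinates in absolute value. If $\|v^H\|_1\ge\pi_t$, then (11) is nonnegative for $v$. Otherwise, the entries outside $H$ are at most $\pi_t/\ell$ in absolute value, and their absolute values sum to at least $1/2$. Then

$$V=\frac{\ell}{\pi_t}\,\|v^{R_t\setminus H}\|_1$$

is a sum of independent variables in $[0,1]$ with mean at least $L\ell/2$. The Chernoff bound $\Pr(V\le\mathbb EV/2)\le e^{-\mathbb EV/8}$ gives

$$\Pr(V<\ell)\le e^{-L\ell/16}=d^{-2k\ell}.$$

If $V\ge\ell$, then (11) is again nonnegative. A union bound over the list and over $t$ bounds the failure probability by $T2^Sd^{-k\ell}\le T/d^2\le1/4$.

*(ii) At least $d/2$ coordinates lie in no $D_t$.* The expected size of $\bigcup_tR_t$ is at most $d(k+1)L/M_0=d/16$. By Markov's inequality, this union has at most $d/4$ elements with probability at least $3/4$. By (10), $\bigcup_tH_t$ has at most $T\ell\le d/4$ elements.

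*(iii) The numbers $G_i=\max_t|g_{t,i}|$ sum to at most $\Gamma$.* Since $b_t\le b_{t-1}+\gamma$,

$$G_i\le M_0\gamma+\max\{b_t:\ i\in D_t\},$$

where an empty maximum is zero. The sets $H_t$ contribute at most $T\ell M_1\gamma\le d\gamma$ to the sum.

If $i\in R_t$, then $b_t\le\gamma\min\{M_1,L/U_i^{(j)}\}$ for the corresponding $j$. This bound has expectation $\gamma L(1+\ln(M_1/L))\le\gamma L\ln d$. By Markov's inequality, with probability at least $3/4$,

$$\sum_iG_i\le d\gamma\big(M_0+1+4(k+1)L\ln d\big)=O(k^2\epsilon\ln^2d).$$

This is at most $\Gamma$ when the constant in the theorem is large enough.

**The objective.** Fix labels for which all three events hold. Choose $Q_1,Q_2$ among the coordinates in (ii). On these blocks, $g_0$ has entries $M_0\gamma$ and every later gradient has entries $\gamma$.

Let $a_i=-G_i/\Gamma$ outside the blocks and $a_i=0$ on them. All steps are nonpositive, so

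$$\Gamma\omega_t=\sum_{i\notin Q_1\cup Q_2}G_i|v_{t,i}|\ \ge\ \langle g_t,v_t\rangle+2\epsilon\big(|z_1(v_t)|+|z_2(v_t)|\big).$$

On the right, the first term is nonnegative and the second is positive. Condition 2 of Proposition 1 therefore holds with $\Lambda=\Gamma/(2\epsilon)$. Condition 3 holds because $30\Lambda\epsilon\delta\le G\delta\le\Delta$. Condition 1 is (iii), and conditions 4 and 5 hold with all signs equal to one. The method fails for $T$ iterations. ∎
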